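# A Load-Independent Number of Thresholds Suffices for Graded Traffic Signal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** A graded signal controller observes each queue only through a few thresholds. We ask how many thresholds are needed and whether they must be tuned. We consider networks with bounded i.i.d. arrivals, known turning probabilities, unlimited lane storage and no switching losses. For every such network there is a number $K$, independent of the load, with the following property. A priority rule with $K$ thresholds per lane, spread over a range of order $1/\varepsilon$, is stable at all arrival rates lying $\varepsilon$ inside the capacity region, with mean queue length $O(1/\varepsilon)$. If the range is doubled and halved on line, the rule is stable on the whole open capacity region. In heavy traffic with a single bottleneck and nondegenerate arrivals, a load-independent number of thresholds brings its linear holding cost within any prescribed factor above one of the full-information optimum. The proof shows that max-pressure control loses no capacity under a small fixed relative error. Finally, we give a two-lane junction with phase-dependent discharge rates on which no controller with fixed thresholds and finite memory is stable throughout the open capacity region.

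**Keywords** Threshold tuning · Graded feedback · Long-run average cost · Max-pressure control · Lyapunov functions · Road traffic control

## 1 Introduction

Exact queue lengths are seldom available to a traffic signal. Bhatnagar and Prashanth [1], following [2], therefore grade each queue by a few thresholds, turn the grades into priorities, and select the sign configuration of largest total priority. They tune the thresholds by simultaneous perturbation Newton algorithms, because a setting that suits one traffic pattern need not suit another. They also use more thresholds than [2]. A local search of this kind cannot reveal what is lost by using graded feedback at all. Two questions lie behind it. Must the number of thresholds grow as the network approaches capacity? And could a sufficiently good fixed controller make tuning unnecessary?

With exact queue lengths, max-pressure control is stable at all arrival rates inside the capacity region [3, 4]. It also minimizes the workload in heavy traffic with a single bottleneck [5, 6]. Stability is known to survive errors that are sublinear in the queue lengths [7]. For an error of fixed relative size, the standard analysis guarantees only a corresponding fraction of capacity [8]. Applied to a graded controller at distance $\varepsilon$ from capacity, it calls for order $1/\varepsilon$ grades. The same order appears in the buffer sizes of [9].

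At the other extreme, maximizing the number of nonempty queues served can lose capacity [10]. Mohan, Gopalan and Kumar [11] obtain full capacity from one bit per queue for path conflict graphs and some related families.

For the network model of Sect. 2, we prove the following.

1. The number of thresholds need not grow with the load. Only their range grows, like $1/\varepsilon$ (Theorem 4.1). For a rule based on a linear program, the number is explicit. It is quadratic in the number of lanes for crossbar switches and bipartite conflict graphs (Theorem 4.4).
2. Max-pressure control with a small fixed relative error keeps the entire open capacity region. Hence a fixed number of thresholds, with one scale parameter tuned on line, does so too (Theorem 4.2). Under a single bottleneck, its cost can be made arbitrarily close to optimal in heavy traffic (Theorem 4.3).
3. Tuning cannot be dispensed with in general. On a two-lane junction whose discharge rates depend on the phase, every finite-memory controller with fixed thresholds is unstable at some feasible arrival rate (Theorem 5.1).

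The main tool is a convex Lyapunov function whose gradient lies exactly on every switching surface that the state is near. The closest earlier result we know is the sensitivity bound of Sharifnassab, Tsitsiklis and Golestani [12], who control the deviation of max-weight dynamics by a constant times the cumulative input perturbation. Their bound suggests another route to the relative-error statement in item 2, but it does not treat sensors that saturate. The geometric property of our function resembles that of the convex set used by Dupuis and Ishii [13] for the Skorokhod problem.

Section 2 gives the model and Sect. 3 the algorithms. Section 4 analyses them, Sect. 5 proves the impossibility results, and Sect. 6 concludes.

## 2 The Framework

There are $N$ lanes, with queue vector $Q(t)\in\mathbb Z_+^N$ and a fixed initial state. In slot $t$, the controller selects a sign configuration $\sigma(t)$ from a finite set $\mathcal S\subset\mathbb Z_+^N$. Lane $i$ then discharges $D_i(t)=\min(Q_i(t),\sigma_i(t))$ vehicles. Each of them independently joins lane $j$ with probability $r_{ij}$, or else leaves the network. Finally, external arrivals $A(t)\in\mathbb Z_+^N$ are added.

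**Assumption 2.1** *If $\sigma\in\mathcal S$, $\sigma'\in\mathbb Z_+^N$ and $\sigma'\le\sigma$, then $\sigma'\in\mathcal S$. The matrix $R=(r_{ij})$ is known and $I-R$ is invertible.*

**Assumption 2.2** *The vectors $A(t)$ are i.i.d. with unknown mean $\lambda$, and are independent of the turning decisions. A known $B\ge1$ satisfies $\|A(t)\|_1+2\|\sigma\|_1\le B$ for all $\sigma\in\mathcal S$.*

Both assumptions hold throughout. We write $\|\cdot\|$ for the Euclidean norm and $E_t$ for expectation given the history up to and including $\sigma(t)$. For a process $X$, let
$$\Delta X=X(t+1)-X(t),\qquad \operatorname{avg}X=\limsup_{T\to\infty}\frac1T\sum_{t<T}EX(t).$$
The long-run average cost is $J=\operatorname{avg}\|Q\|_1$. A controller is *stable* if $J<\infty$.

Put $b_\sigma=(I-R^T)\sigma$. The *pressure* of $\sigma$ under weights $w$ and its maximum are
$$w\cdot b_\sigma=\sum_i\sigma_i\Big(w_i-\sum_jr_{ij}w_j\Big),\qquad h(w)=\max_{\sigma\in\mathcal S}w\cdot b_\sigma .$$
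We have $\|\Delta Q\|_1\le B$ and $E_t\Delta Q=\lambda-b_{D(t)}$. Define the slack and the open capacity region by
$$\varepsilon(\lambda)=\min_{w\ge0,\ \|w\|_1=1}\big(h(w)-w\cdot\lambda\big),\qquad \Lambda=\{\lambda\ge0:\varepsilon(\lambda)>0\}. \tag{1}$$
We assume $\Lambda\neq\emptyset$, and note that $\varepsilon(\lambda)\le B$. If $\varepsilon(\lambda)<0$, no controller is stable. Indeed, $D(t)\in\mathcal S$, so the minimizing $w$ makes $E[w\cdot Q(t)]$ grow linearly.

Unused green time only withholds vehicles from downstream lanes. This gives an inequality that we use repeatedly:
$$g\ge0\ \text{ and }\ g_i=0\text{ whenever }Q_i(t)<\sigma_i(t)\quad\Longrightarrow\quad g\cdot b_{D(t)}\ge g\cdot b_{\sigma(t)}. \tag{2}$$

## 3 The Algorithms

All three algorithms use the thresholds $\theta/K,2\theta/K,\dots,\theta$. We call $\theta$ the *range*.

### 3.1 Algorithm 1

Here $\theta$ is fixed.

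**Step 1** Read the grades $p_i=\min(K,\lfloor KQ_i(t)/\theta\rfloor)$.

**Step 2** Choose any $d\in[-1,1]^N$, possibly depending on the history. Select a configuration that maximizes $(p+d)\cdot b_\sigma$.

**Remark 3.1** For $R=0$, this rule maximizes the total priority served. The vector $d$ may be zero, or it may favour lanes that have been red for a long time. The multiplicative elapsed-time factor of [1] is not covered.

### 3.2 Algorithm 2

Here the range is tuned, in the manner of the zooming quantizers of [14]. Let $K$ be a multiple of four. Fix a calibration $\alpha\in(0,1]^N$, equal to $\mathbf 1=(1,\dots,1)$ unless stated otherwise, and put $x_i(t)=\alpha_iQ_i(t)$. Initially, $\theta$ is the least number of the form $2^k\cdot8B$, $k\ge0$, that exceeds $\|x(0)\|_\infty$.

Steps 1 and 2 are as above, with $x$ in place of $Q$.

**Step 3** If some $p_i=K$, double $\theta$. If all $p_i<K/4$ and $\theta>8B$, halve $\theta$.

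### 3.3 Algorithm 3

Here $\theta$ is fixed and Step 1 is unchanged. Let $\bar b=\max_\sigma\|b_\sigma\|_\infty$.

**Step 2** Find a probability vector $\nu$ on $\mathcal S$ that minimizes
$$\sum_{i}\Big(\frac{p_i}K-\frac12-\frac1{4\bar b}\sum_\sigma\nu_\sigma b_{\sigma,i}\Big)^+ . \tag{3}$$
By Carathéodory's theorem, $\nu$ can be chosen with at most $N+1$ nonzero entries. Choose it so, and select a configuration of largest weight $\nu_\sigma$.

Following the heaviest variable of a linear program is a device also used in online allocation [15].

## 4 Stability Analysis

We begin with a drift estimate common to the three algorithms. Let $G\subset[0,1]^N$ be compact with $\mathbf 1\in G$. Let $\psi$ be bounded and lower semicontinuous on $G$, and let $\rho>0$. Define
$$\Phi(z)=\max_{g\in G}\big(g\cdot z-\psi(g)\big),\qquad \Phi_\rho(q)=\min_{z\in\mathbb R^N}\Big(\Phi(z)+\frac{\|q-z\|^2}{2\rho}\Big).$$
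Write $G(z)$ for the set of maximizers in the first formula. The function $\Phi$ is convex and $\sqrt N$-Lipschitz, with $\partial\Phi(z)=\operatorname{conv}G(z)$. In particular,
$$\Phi-\rho N/2\le\Phi_\rho\le\Phi .$$

For $q\ge0$, let $G_\rho(q)$ be the union of the sets $G(z)$ with $\|z-q\|_\infty\le\rho$, and put $m(q)=\inf\{\|g\|_1:g\in G_\rho(q)\}$. Call $\sigma$ *safe at $q$* if every $g\in G_\rho(q)$ satisfies
$$g\cdot b_\sigma=h(g),\qquad g_i=0\ \text{ whenever }q_i\le\rho .$$

**Lemma 4.1** *Let $\varepsilon=\varepsilon(\lambda)>0$. Suppose that $\theta\ge B/\rho$ is determined at time $t$ and that $\sigma(t)$ is safe at $q=Q(t)/\theta$. Then*
$$\theta\Phi_\rho\big(Q(t+1)/\theta\big)\le\theta\Phi_\rho\big(Q(t)/\theta\big)+X+\frac{B^2}{2\rho\theta},$$
*where $|X|\le B$ and $E_tX\le-\varepsilon\,m(q)$.*

*Proof* Let $z$ attain $\Phi_\rho(q)$. Then $\bar g=(q-z)/\rho$ belongs to $\partial\Phi(z)\subset[0,1]^N$. Hence $\|z-q\|_\infty\le\rho$ and $\bar g\in\operatorname{conv}G_\rho(q)$. Using the same $z$ at the next state gives the displayed inequality with $X=\bar g\cdot\Delta Q$.

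Let $g\in G_\rho(q)$. If $g_i>0$, then $Q_i(t)>\rho\theta\ge\sigma_i(t)$. So (2) and (1) give
$$g\cdot E_t\Delta Q\le g\cdot\lambda-h(g)\le-\varepsilon\|g\|_1 .$$
Taking convex combinations proves the claim. □

**Proposition 4.1** *Suppose that $m(q)\ge1/2$ whenever $\|q\|_\infty\ge1$. Let $\lambda\in\Lambda$ and $\theta\ge2B^2/(\rho\,\varepsilon(\lambda))$. If $\sigma(t)$ is always safe at $Q(t)/\theta$, then $J\le C\theta$, where $C$ depends only on $N$, $\psi$ and $\rho$.*

*Proof* Write $\varepsilon=\varepsilon(\lambda)$ and $V=\theta\Phi_\rho(Q/\theta)$. Since $\mathbf 1\in G$ and $\psi$ is bounded, $|V-\|Q\|_1|\le C_0\theta$ for some constant $C_0$. Let
$$Y=\big(V-(C_0+N)\theta\big)^+ .$$
If $Y>0$, then $\|Q\|_\infty\ge\theta$. Lemma 4.1 gives $Y(t+1)\le(Y(t)+X+\varepsilon/4)^+$, and therefore
$$E_t\Delta(Y^2)\le-\varepsilon Y/2+4B^2 .$$
Summing over $t$ yields $\operatorname{avg}Y\le8B^2/\varepsilon\le4\rho\theta$. Finally, $\|Q\|_1\le Y+(2C_0+N)\theta$. □

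### 4.1 Analysis of Algorithm 1

Let $\mathcal F$ be the finite family of affine functions
$$x\mapsto x\cdot(b_\tau-b_\sigma),\qquad x\mapsto x_i,\qquad x\mapsto1-x_i,$$
where $\sigma,\tau\in\mathcal S$ and $1\le i\le N$. Let $\ell\ge1$ be a common Lipschitz constant. Write $[z]$ for the projection of $z$ onto $[0,1]^N$.

The next lemma is the main step. It rounds weight vectors so that nearly valid inequalities become valid, and it does so through the subgradients of one convex function.

**Lemma 4.2** *Let $G=[0,1]^N$. There are $\eta>0$ and an upper semicontinuous $\beta:G\to[0,1/200]$, depending only on $\mathcal F$, with the following property. If $\psi(g)=\|g\|^2/2-\beta(g)$, then for all $z\in\mathbb R^N$ and $g\in G(z)$ we have $\|g-[z]\|\le1/10$ and*
$$f\in\mathcal F,\quad f([z])\le\eta\quad\Longrightarrow\quad f(g)\le0. \tag{4}$$

*Proof* For $\mathcal E\subset\mathcal F$, let $P_{\mathcal E}=\{x\in G:f(x)\le0\text{ for all }f\in\mathcal E\}$. If $P_{\mathcal E}$ is empty, then $\max_{f\in\mathcal E}f$ has a positive minimum on $G$. Otherwise, Hoffman's theorem [16] bounds the distance to $P_{\mathcal E}$ by a constant times the largest violation of its defining inequalities.

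There are finitely many sets $\mathcal E$. Hence there are $s_0,C_H>0$ such that, for $w\in G$ and $0\le s\le s_0$,
$$f(w)\le s\text{ for all }f\in\mathcal E\quad\Longrightarrow\quad\text{some }g'\in P_{\mathcal E}\text{ has }\|g'-w\|\le C_Hs. \tag{5}$$

Put $\kappa=C_H\ell$ and $a_k=(\kappa+2)^k\eta$ for $0\le k\le|\mathcal F|$. Choose $\eta$ so small that every $a_k$ is at most $\min(1/10,s_0/\ell)$. Define
$$n(g)=\#\{f\in\mathcal F:f(g)\le0\},\qquad\beta(g)=a_{n(g)}^2/2 .$$
Both functions are upper semicontinuous.

Fix $z$ and let $w=[z]$. Up to a term independent of $g$, the quantity $g\cdot z-\psi(g)$ equals
$$F(g)=\beta(g)-\tfrac12\|g-w\|^2+(g-w)\cdot(z-w).$$
The last term is nonpositive on $G$. Let $g$ maximize $F$, and put $k=n(g)$. Since $F(g)\ge F(w)\ge0$, we get
$$\|g-w\|\le a_k\le1/10,\qquad F(g)\le a_k^2/2 .$$

Suppose that (4) fails. Then the set
$$\mathcal E=\{f:f(g)\le0\}\cup\{f:f(w)\le\eta\}$$
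has at least $k+1$ members, and each satisfies $f(w)\le\ell a_k$. By (5), some $g'\in P_{\mathcal E}$ has $\|g'-w\|\le\kappa a_k$.

If $z_i\ne w_i$, then $w_i$ is $0$ or $1$. The function $x_i$ or $1-x_i$, respectively, then belongs to $\mathcal E$, which forces $g'_i=w_i$. Thus $(g'-w)\cdot(z-w)=0$, and
$$F(g')\ge\tfrac12\big(a_{k+1}^2-\kappa^2a_k^2\big)>\tfrac12a_k^2\ge F(g).$$
This contradicts the choice of $g$. □

In Sects. 4.1 and 4.2 we use this $G$ and $\psi$, with
$$\rho=\min\Big(\frac{\eta}{2\ell\sqrt N},\frac1{100N}\Big).$$

**Corollary 4.1** *Let $q\ge0$. Every $\sigma$ with $[q]\cdot b_\sigma\ge h([q])-\eta/2$ is safe at $q$. Moreover, $m(q)\ge\|[q]\|-0.11$.*

*Proof* Let $\|z-q\|_\infty\le\rho$ and $g\in G(z)$. For each $\tau\in\mathcal S$,
$$[z]\cdot(b_\tau-b_\sigma)\le\eta/2+\ell\sqrt N\rho\le\eta .$$
So (4) gives $g\cdot b_\tau\le g\cdot b_\sigma$. If $q_i\le\rho$, then $[z]_i\le2\rho\le\eta$, and (4) gives $g_i=0$. Finally, $\|g-[q]\|\le1/10+\sqrt N\rho\le0.11$. □

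Set $K_0=16\ell\sqrt N/\eta$. This number depends only on $\mathcal S$ and $R$.

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, there is a constant $C$, depending only on $\mathcal S$, $R$ and $B$, such that the following holds. Let $K\ge K_0$, $\varepsilon>0$ and $\theta\ge C/\varepsilon$. Then Algorithm 1 satisfies $J\le C\theta$ for every arrival law with $\varepsilon(\lambda)\ge\varepsilon$.*

*Proof* With $q=Q(t)/\theta$, we have $\|(p+d)/K-[q]\|_\infty\le2/K$. Hence the selected $\sigma$ satisfies
$$[q]\cdot(b_\tau-b_\sigma)\le2\ell\sqrt N/K\le\eta/2\qquad\text{for all }\tau\in\mathcal S .$$
Apply Corollary 4.1 and Proposition 4.1. □

### 4.2 Analysis of Algorithm 2

**Lemma 4.3** *Under Algorithm 2, in every slot,*
$$x\cdot b_\sigma\ge h(x)-\frac{8\ell\sqrt N}{K}\|x\|-5\ell\sqrt NB. \tag{6}$$

*Proof* Let $M=\|x\|_\infty$, which changes by at most $B$ per slot. We claim that $M\le\theta+B$, and that either $\theta=8B$ or $M\ge\theta/4-B$. This holds initially. In terms of the old range $\theta$, the next value of $M$ is bounded as follows.

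- After a doubling, it lies in $[\theta-B,\theta+2B]$.
- After a halving, it lies in $[\theta/4-2B,\theta/4+B]$.
- Otherwise it is at most $\theta+B$, and it is at least $\theta/4-B$ unless $\theta=8B$.

Since $\theta\ge8B$, each case preserves the claim. Consequently $\theta\le4\|x\|+8B$ and $\|\theta(p+d)/K-x\|_\infty\le2\theta/K+B$. As $K\ge4$, (6) follows. □

**Theorem 4.2** *Under Assumptions 2.1 and 2.2, consider any controller that satisfies, for some constant $c_0\ge0$ and in every slot,*
$$Q\cdot b_\sigma\ge h(Q)-\frac\eta2\|Q\|-c_0. \tag{7}$$
*Then $J\le C/\varepsilon(\lambda)$ for all $\lambda\in\Lambda$, where $C$ depends only on $\mathcal S$, $R$, $B$ and $c_0$. In particular, this holds for Algorithm 2 with $K\ge K_0$.*

*Proof* Write $\varepsilon=\varepsilon(\lambda)$. Let $V(0)=0$, and for $Q\neq0$ let
$$V(Q)=\min_{\|Q\|\le\vartheta\le4\|Q\|}\ \vartheta\Big(\Phi_\rho(Q/\vartheta)+\frac18\Big).$$
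On $[0,1]^N$, the function $\Phi_\rho(q)$ differs from $\|q\|^2/2$ by at most $1/200$. For $\vartheta=s\|Q\|$, the objective divided by $\|Q\|$ is therefore within $s/200$ of $1/(2s)+s/8$.

This ratio is at most $0.51$ at $s=2$. It is at least $13/24-1/50>0.52$ outside $(4/3,3)$. Thus a minimizer has $s\in(4/3,3)$, and
$$0.48\|Q\|\le V(Q)\le0.51\|Q\| .$$

Suppose that $\|Q(t)\|\ge\max(4B,B/\rho,6c_0/\eta)$. Let $\vartheta$ be a minimizer at $Q(t)$, and put $q=Q(t)/\vartheta$. Then $[q]=q$. By (7) and $\vartheta\ge\frac43\|Q(t)\|$,
$$q\cdot b_\sigma\ge h(q)-\eta/2 .$$
So $\sigma(t)$ is safe at $q$, and $m(q)\ge1/3-0.11>1/5$.

Also, $\|Q(t+1)\|/\|Q(t)\|\in[3/4,5/4]$, so the same $\vartheta$ is admissible at $Q(t+1)$. Lemma 4.1 gives $0\le V(t+1)\le V(t)+X'$, where
$$|X'|\le2B,\qquad E_tX'\le-\frac\varepsilon5+\frac{B^2}{2\rho\|Q(t)\|}.$$
Squaring, we obtain
$$E_t\Delta(V^2)\le-\varepsilon\|Q(t)\|/6+C' .$$
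After enlarging $C'$, this also holds at the remaining states, which form a bounded set. Summing over $t$ gives $J\le6C'/\varepsilon$. The last assertion follows from (6). □

**Remark 4.1** The tolerance in (7) does not depend on $\lambda$. Since $h(Q)\le\ell\|Q\|$, any rule that attains a fraction $1-\eta/(2\ell)$ of the maximum pressure is stable on all of $\Lambda$. So is max-pressure control based on counts with sufficiently small, arbitrarily varying, relative errors.

We next compare with controllers that have full information. For $w\ge0$ with $\|w\|_1=1$, put
$$W=w\cdot Q,\qquad\varepsilon_w=h(w)-w\cdot\lambda,\qquad U=h(w)-w\cdot b_D\ge0 .$$
Then
$$\Delta W=U-\varepsilon_w+\xi,\qquad E_t\xi=0. \tag{8}$$

**Proposition 4.2** *Let $\lambda\in\Lambda$. Under every stable controller, the time averages of $EU$ and $E\xi^2$ converge. Their limits are $\varepsilon_w$ and a number $v\ge\operatorname{Var}(w\cdot A)$ that does not depend on the controller. Moreover, $\operatorname{avg}W\ge v/(2\varepsilon_w)$.*

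*Proof* The sequence $E\|Q(t)\|_1$ has bounded increments and bounded time averages, so it is $o(t)$. This gives the limit for $EU$. It also shows that the averages of $ED$ converge to $(I-R^T)^{-1}\lambda$. Now $E_t\xi^2$ is $\operatorname{Var}(w\cdot A)$ plus the turning variance, which is a fixed linear function of $D$. This gives $v$.

For $H>B$, let $\varphi(0)=0$ and $\varphi'(y)=\min(y,H)$. By convexity and (8),
$$E_t\Delta\varphi(W)\ge-\varepsilon_wW+\tfrac12E_t\xi^2-\tfrac12B^2\,1\{W>H-B\}.$$
Since $E\varphi(W(t))=o(t)$, averaging and Markov's inequality give
$$2\varepsilon_w\operatorname{avg}W\ge v-\frac{B^2\operatorname{avg}W}{H-B}.$$
Let $H\to\infty$. □

Taking the minimizer $w$ in (1), we see that the order $1/\varepsilon$ is optimal whenever $\operatorname{Var}(w\cdot A)$ stays away from zero.

Say that $\lambda^*$ has a *single bottleneck* $w$ if $h(w)=w\cdot\lambda^*$ and $h(x)>x\cdot\lambda^*$ for every $x\ge0$ that is not a multiple of $w$. For $c\in(0,\infty)^N$, let $J_c=\operatorname{avg}(c\cdot Q)$. Let $J_c^*$ be its infimum over all controllers, including those that know $\lambda$ and the exact queues. The next proof adapts the drift method of [6].

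**Theorem 4.3** *Let $\lambda^*$ have a single bottleneck $w$, and let $c\in(0,\infty)^N$ and $\delta>0$. There are $\alpha$ and $K$ with the following property. Consider any sequence of arrival laws satisfying Assumption 2.2 with a common $B$, with means in $\Lambda$ tending to $\lambda^*$, and with $\operatorname{Var}(w\cdot A)$ bounded away from zero. Along this sequence, Algorithm 2 satisfies*
$$\limsup J_c/J_c^*\le1+\delta .$$

*Proof* Let $c_*=\min\{c_i/w_i:w_i>0\}$. Proposition 4.2 gives $J_c^*\ge c_*v/(2\varepsilon_w)$.

Define $u_i=(w_i/\alpha_i)/\sum_j(w_j^2/\alpha_j)$, so that $w\cdot u=1$. Taking $\alpha_i$ small at a lane attaining $c_*$, and $\alpha_i=1$ elsewhere, ensures $c\cdot u\le(1+\delta/2)c_*$. Put $Z=Q-Wu$. In the inner product $\langle y,y'\rangle=\sum_i\alpha_iy_iy_i'$, with norm $\|\cdot\|_\alpha$, we have $\langle Z,u\rangle=0$.

Below, constants are independent of $K$ and of the position in the sequence. The function $h(x)-x\cdot\lambda^*$ is convex and piecewise linear. On the orthant it is nonnegative and vanishes only on the ray through $w$. Hoffman's theorem therefore gives $a>0$ with
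$$h(x)-x\cdot\lambda^*\ge a\|Z\|_\alpha .$$
The vector $(\alpha_iu_i)_i$ is a positive multiple of $w$, and $w\cdot(\lambda^*-b_D)=U\ge0$. Hence $\langle Z,\lambda^*-b_D\rangle\le x\cdot(\lambda^*-b_D)$. Also $x\cdot b_D\ge x\cdot b_\sigma-B^2$. By (6), for $\lambda$ close to $\lambda^*$,
$$E_t\langle Z,\Delta Z\rangle\le-\frac a2\|Z\|_\alpha+\frac{C_1}K\big(\|Z\|_\alpha+W\big)+C. \tag{9}$$

For small enough $\zeta>0$ and large enough $K$ and $C_2$,
$$\|Z\|_\alpha\le2\zeta W\ \text{ and }\ W\ge C_2\quad\Longrightarrow\quad U=0. \tag{10}$$
Indeed, (6) then makes $h(w)-w\cdot b_\sigma$ as small as we wish, and hence zero because $\mathcal S$ is finite. Moreover, every lane with $w_i>0$ has $u_i>0$, and thus $Q_i\ge B$. So (2) applies with $g=w$.

Decrease $\zeta$ until $|c\cdot y|\le\delta c_*\|y\|_\alpha/(2\zeta)$ for all $y$. Then increase $K$ until $C_1(1+1/\zeta)/K\le a/4$. Put
$$\Psi=\|Z\|_\alpha-\zeta W .$$
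This process has bounded increments. When $\Psi$ exceeds a constant $C_3$, (9) and the concavity of the square root give $E_t\Delta\|Z\|_\alpha\le-a/8$. Once $\zeta\varepsilon_w\le a/16$, (8) then gives $E_t\Delta\Psi\le-a/16$. Summing the drift of $((\Psi-C_3)^+)^3$ yields
$$\operatorname{avg}\,(\Psi^+)^2\le C .$$

By (10), $WU\le(C_2+\Psi^+/\zeta)U$. Furthermore,
$$E_t\Delta(W^2)=-2\varepsilon_wW+2WU+(U-\varepsilon_w)^2+E_t\xi^2. \tag{11}$$
Since $U$ is bounded, summing (11) shows that $\operatorname{avg}W<\infty$. Together with the bound on $\Psi^+$, this proves stability.

Proposition 4.2 now gives $\operatorname{avg}U^2\le C\varepsilon_w$. By the Cauchy–Schwarz inequality, $\operatorname{avg}(WU)\le C\sqrt{\varepsilon_w}$. Summing (11) again, we get
$$\operatorname{avg}W\le\frac{v+C\sqrt{\varepsilon_w}}{2\varepsilon_w}.$$
Finally, $c\cdot Q=W\,c\cdot u+c\cdot Z\le(1+\delta)c_*W+C\Psi^+$. As $\varepsilon_w\to0$, the claim follows. □

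### 4.3 Analysis of Algorithm 3

The number $K_0$ comes from Hoffman constants and may be very large. Algorithm 3 admits an explicit count.

Let $G$ now be the set of $g$ for which $(g,h(g))$ is a vertex of the polyhedron
$$\{(g,s):g\in[0,1]^N,\ s\ge h(g)\}. \tag{12}$$
Let $\gamma$ be the least positive value of $h(g)-g\cdot b_\sigma$ over $g\in G$ and $\sigma\in\mathcal S$.

**Theorem 4.4** *Under Assumptions 2.1 and 2.2, let*
$$K>\max\big(8,\ 8\bar bN(N+1)/\gamma\big).$$
*Then Algorithm 3 satisfies the conclusion of Theorem 4.1, with $C$ depending also on $K$.*

*If $R=0$ and $\mathcal S=\{\sigma\in\mathbb Z_+^N:\Gamma\sigma\le\mathbf 1\}$, where $\Gamma$ is a totally unimodular $0$–$1$ matrix without zero columns, then $K=8N(N+1)+1$ suffices.*

*Proof* Take $\psi(g)=\|g\|_1/2+h(g)/(4\bar b)$ and $\rho=1/K$. The maximum of $g\cdot z-\psi(g)$ over $G$ equals its maximum over the cube. All coordinate slopes of $\psi$ on the cube lie in $[1/4,3/4]$. So every maximizer has $g_i=0$ if $z_i<1/4$, and $g_i=1$ if $z_i>3/4$. Since $K>8$, this verifies the second safety condition and the hypothesis on $m(q)$ in Proposition 4.1.

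Let $q=Q(t)/\theta$, $\|z-q\|_\infty\le\rho$ and $g\in G(z)$. By the preceding observation, $g$ is also a maximizer at $z'=\min(z,\mathbf 1)$. The vector $y=p/K$ satisfies $\|y-z'\|_1\le2N/K$. Comparing $g$ with a maximizer at $y$ gives
$$\Phi(y)-\big(g\cdot y-\psi(g)\big)\le2N/K .$$
By the minimax theorem, $\Phi(y)$ is the optimal value of (3). Therefore
$$\Phi(y)\ge g\cdot y-\psi(g)+\frac1{4\bar b}\sum_\sigma\nu_\sigma\big(h(g)-g\cdot b_\sigma\big).$$
The selected configuration has $\nu_\sigma\ge1/(N+1)$, so
$$h(g)-g\cdot b_\sigma\le8\bar bN(N+1)/K<\gamma .$$
This difference must be zero. Thus $\sigma(t)$ is safe, and Proposition 4.1 applies.

In the unimodular case, $\bar b=1$, and duality gives $h(g)=\min\{\mathbf 1\cdot y:y\ge0,\ \Gamma^Ty\ge g\}$. Hence (12) is the image of the integral polyhedron
$$\{(g,y):0\le g\le\mathbf 1,\ g\le\Gamma^Ty,\ y\ge0\}$$
under $(g,y)\mapsto(g,\mathbf 1\cdot y)$. Its vertices are integral, so $\gamma\ge1$. □

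The unimodular case includes crossbar switches and junctions with a bipartite conflict graph.

## 5 Necessity of Tuning

Take two lanes and $R=0$. Let $\mathcal S$ consist of the three phases
$$(1,4),\qquad(3,3),\qquad(4,1)$$
and all smaller nonnegative integer vectors. The arrivals at the two lanes are independent, with laws $\operatorname{Binomial}(5,\lambda_i/5)$ and $\lambda_i>0$.

A *finite-state controller* has a finite memory set $\mathcal M$ and an integer sensor range $L$. It draws its configuration and its next memory state from a fixed law that depends on
$$\big(m,\ \min(Q_1,L),\ \min(Q_2,L)\big),$$
where $m$ is the current memory state. The initial memory state is fixed. This class contains every rule based on finitely many fixed queue and elapsed-time thresholds, including that of [1].

If such a controller is stable, the time-averaged laws of $(Q,m)$ are tight. Any limit point $\pi$ is a stationary law with finite mean, supported on reachable states, and $E_\pi D=\lambda$. The set of reachable states does not depend on $\lambda$.

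We first show that the order of the range in Theorem 4.1 cannot be improved without memory.

**Proposition 5.1** *Let $0<\varepsilon\le1/10$. If a controller with $|\mathcal M|=1$ is stable whenever $\varepsilon(\lambda)\ge\varepsilon$, then $L+6\ge1/(168\varepsilon)$.*

*Proof* Since $\sigma_1+\sigma_2\le6$, we may assume by symmetry that $\sigma_1$ has mean at most $3$ when both queues are at least $L$. Take $\lambda=(4-\varepsilon,1-\varepsilon)$ and work under $\pi$.

We have $P(D_1<4)\le\varepsilon$. Since $D_2>1$ implies $D_1<4$,
$$E(1-D_2)^+=\varepsilon+E(D_2-1)^+\le4\varepsilon .$$
Thus $P(D\ne(4,1))\le5\varepsilon$ and $E|\lambda_i-D_i|\le21\varepsilon$.

Let $\varphi(y)=((L+5-y)^+)^2$. Using $\operatorname{Var}A_i\ge1/2$, we obtain
$$0=E\Delta\varphi(Q_i)\ge-42(L+5)\varepsilon+\tfrac12P(Q_i<L).$$
Therefore $\varepsilon=E(4-D_1)\ge P(Q_1,Q_2\ge L)\ge1-168(L+5)\varepsilon$. □

With memory, the obstruction is related to that in finite-memory hypothesis testing [17]. When lane 1 runs short, the controller must sometimes commit to serving it more slowly. Bad luck then triggers the same commitment at arrival rates for which it is costly.

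For the next three lemmas, suppose that a finite-state controller is stable at every positive $\lambda\in\Lambda$. We may assume $L\ge4$. Call a state *interior* if both queues are at least $L$, and let $\partial$ be the set of remaining states.

In the interior, $D=\sigma$, and the memory evolves as a finite Markov chain whose kernel $P_\infty$ does not depend on $\lambda$. Each recurrent class $\mathcal C$ of this chain has a mean configuration $\mu^{\mathcal C}$. Call $\mathcal C$ *slow* if $\mu_1^{\mathcal C}<3$. Let $\mathcal B$ be the set of interior states whose memory lies in a slow class.

**Lemma 5.1** *There are $n_0$, $T$ and $\gamma_0>0$ such that the following holds for all $\lambda_1\in[3,4]$. From any reachable state with $Q_1<L$ and $Q_2\ge n_0$, the chain enters $\mathcal B$ within $T$ slots with probability at least $\gamma_0$.*

*Proof* Consider the chain $(Q_1,m)$ with the reading of lane 2 frozen at $L$. There are finitely many pairs $(k,m)$ with $k<L$. From some of them, this chain can reach a pair with $Q_1\ge L$ and memory in a slow class. Fixing one path for each such pair gives $T$ and $\gamma_0$. The true chain follows the frozen one along these paths if initially $Q_2\ge L+4T$.

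It remains to show that no other pair $(k,m)$ is reachable with arbitrarily large $Q_2$. Run the frozen chain from such a pair, with $\lambda_1=2$. Five arrivals always increase $Q_1$. Hence the memory states reachable with $Q_1\ge L$ form a set that is closed under $P_\infty$. This set contains no slow class.

So, for a sufficiently large $j$, the expected sum of $\sigma_1$ over $j$ steps of $P_\infty$ is at least $5j/2$, from every state of that set. The $j$-step drift of $Q_1$ is then at most $-j/2$ when $Q_1\ge L+4j$. By Foster's criterion, the chain returns to a finite set in finite mean time. It therefore enters a positive recurrent class.

In that class, the long-run average of $D_1$ is $2$. The quantity $9-D_1-2\sigma_2$ is nonnegative, and it vanishes only if $D_1\ge1$. It cannot vanish throughout a sufficiently long run without arrivals, so its stationary mean is positive. Thus $\sigma_2$ has a long-run average $\bar\sigma_2<7/2$.

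Choose $\lambda_2\in(\bar\sigma_2,7/2)$. Then $(2,\lambda_2)\in\Lambda$, since $(2,7/2)$ is the midpoint of $(1,4)$ and $(3,3)$. For some $n$, with positive probability, the partial sums of $A_2-\sigma_2$ stay above $-n$ and tend to infinity. From $(k,m)$ with $Q_2\ge L+n$, the true chain then follows the frozen one forever, and $Q_2\to\infty$. By stability, no such state is reachable. □

Choose $\lambda^*$ on the open segment between $(3,3)$ and $(4,1)$ so that $\lambda_2^*\ne\mu_2^{\mathcal C}$ for every $\mathcal C$. For small $\varepsilon>0$, let $\pi$ be a stationary law as above at $\lambda=\lambda^*-\varepsilon\mathbf 1$. In what follows, constants may depend on the controller but not on $\varepsilon$.

**Lemma 5.2** $E_\pi[(Q_2+1)1_\partial]\le C\varepsilon$.

*Proof* The nonnegative integer $U=9-2D_1-D_2$ has mean $3\varepsilon$. It vanishes only if $D$ is $(3,3)$ or $(4,1)$.

From $\partial$, a run of $L$ slots without arrivals forces $U>0$ in one of them. From $\mathcal B$, a run of maximal arrivals keeps the state interior. During that run the memory can reach, within $|\mathcal M|$ slots, a transition with $\sigma_1<3$, which again forces $U>0$. Both events have probabilities bounded away from zero. Stationarity gives
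$$\pi(\partial)\le C\varepsilon,\qquad\pi(\mathcal B)\le C\varepsilon. \tag{13}$$

Under $P_\infty$ in a slow class, the partial sums of $A_1-\sigma_1$ tend to infinity when $\lambda_1=3$. By starting with enough maximal arrivals, we see that they stay nonnegative forever with probability at least some $\gamma_1>0$. By monotonicity, the same bound holds for $\lambda_1\ge3$.

Let $n_1=\max(n_0,2L+8T)$. Suppose that $Q_1(t)<L$ and $Q_2(t)=n\ge n_1$. Lane 2 cannot fall below $L$ within $T+n/8$ slots. So, with conditional probability at least $\gamma_0\gamma_1$, the chain enters $\mathcal B$ by time $t+T$ and stays there for $\lfloor n/8\rfloor+1$ slots. When this happens, let time $t$ charge those slots.

A slot is charged at most $T$ times. Indeed, if $t'$ is the last visit to $\partial$ before that slot, every charging time lies in $(t'-T,t']$. Counting charges per unit time gives
$$\frac{\gamma_0\gamma_1}8\,E_\pi\big[Q_2\,1\{Q_1<L,\ Q_2\ge n_1\}\big]\le T\pi(\mathcal B).$$
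On the rest of $\partial$ we have $Q_2<n_1$. The claim follows from (13). □

**Lemma 5.3** *There is $a>0$ such that $E_\pi[(Q_2+1)1_\partial]\ge a$ for all small $\varepsilon$.*

*Proof* Let $s(m)$ be the expected sign of $\lambda_2^*-\mu_2^{\mathcal C}$, where $\mathcal C$ is the class that absorbs the $P_\infty$-chain started at $m$. Then $P_\infty s=s$. For one interior transition from $m$ to $m'$, put
$$y(m)=E\big[(\lambda_2^*-\sigma_2)s(m')\mid m\big].$$
On each class $\mathcal C$, the stationary mean of $y$ is $|\lambda_2^*-\mu_2^{\mathcal C}|>0$. Hence there are $k$ and $a_0>0$ with $k^{-1}\sum_{j<k}P_\infty^jy\ge2a_0$ on all of $\mathcal M$. Setting $u=k^{-1}\sum_{j<k}\sum_{i<j}P_\infty^iy$, we obtain
$$y+P_\infty u-u\ge2a_0 .$$

Consider the $\pi$-integrable function $f=Q_2s(m)+u(m)$. At an interior state, its expected increment is
$$y-\varepsilon s+P_\infty u-u\ge a_0$$
for small $\varepsilon$. On $\partial$, we have $|\Delta f|\le C(Q_2+1)$. Since $E_\pi\Delta f=0$,
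$$a_0\big(1-\pi(\partial)\big)\le C\,E_\pi[(Q_2+1)1_\partial].$$
As $\pi(\partial)\le E_\pi[(Q_2+1)1_\partial]$, the claim follows. □

**Theorem 5.1** *For the junction of this section, every finite-state controller has $J=\infty$ at some $\lambda\in\Lambda$.*

*Proof* Otherwise Lemmas 5.2 and 5.3 would contradict each other as $\varepsilon\to0$. □

## 6 Conclusions

For the networks of Sect. 2, the number of thresholds can be chosen from the network alone. The load determines only their range, and a doubling rule finds a suitable range on line. In general, no finite amount of memory can replace this tuning.

Two questions remain open here. We have no polynomial bound on the number of thresholds needed by the priority rule, even for crossbar switches; the polynomial bound is for Algorithm 3. Also, Theorem 5.1 uses discharge rates that depend on the phase. We do not know whether every junction with unit discharge rates admits a single finite-state controller that is stable throughout $\Lambda$.
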